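# On the exactness of the nonconvex factorization relaxation for the maximum-entropy sampling problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** The factorization bound for the maximum-entropy sampling problem (MESP) arises by dualizing a nonconvex relaxation, which Chen, Fampa and Lee (2023) call Fact. We ask how much is lost in Fact itself. We prove that nothing is lost when the covariance matrix is walk-summable. This class contains all attractive and all tree-structured Gaussian graphical models, however ill-conditioned. Fact is also exact when the correlation matrix has least eigenvalue at least $1/e$, and we find the best possible threshold for every subset size $s$. For all covariance matrices, we prove that dualizing Fact loses less than $s\log 2$. For walk-summable instances, we thereby obtain a deterministic $2^s$-approximation of the largest order-$s$ principal minor, improving on the factor $e^{s-o(s)}$ of Nikolov (2015).

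## 1. Introduction

Fix a covariance matrix $C$ with index set $N:=\{1,\dots,n\}$, and an integer $s$ satisfying $0<s<n$ and $s\le\operatorname{rank}(C)$. The *maximum-entropy sampling problem* is
$$z(C,s):=\max\{\operatorname{ldet}C[S,S]\;:\;S\subset N,\ |S|=s\}.\tag{MESP}$$
It models the choice of $s$ maximally informative variables from a Gaussian vector, and it is NP-hard; see Shewry and Wynn (1987), Ko, Lee and Queyranne (1995), and Fampa and Lee (2022).

Write $C=FF^\top$, and let $f_j^\top$ be row $j$ of $F$. For $x\ge0$, put
$$F(x):=\sum_{j\in N}x_jf_jf_j^\top,\qquad \Phi(x):=\prod_{\ell=1}^s\lambda_\ell(F(x)).$$
Building on Nikolov (2015) and Li and Xie (2024), Chen, Fampa and Lee (2023) reach the factorization bound in two steps. The first step drops integrality and gives the nonconvex program
$$z_{\rm Fact}(C,s):=\max\{\log\Phi(x)\;:\;\mathbf e^\top x=s,\ 0\le x\le\mathbf e\}.\tag{Fact}$$
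The second step dualizes twice and gives the convex program
$$z_{\rm DDFact}(C,s):=\max\{\Gamma_s(F(x))\;:\;\mathbf e^\top x=s,\ 0\le x\le\mathbf e\}.\tag{DDFact}$$
Here, for $X\succeq0$ with eigenvalues $\lambda_1\ge\lambda_2\ge\cdots$, and with $\lambda_0:=+\infty$,
$$\Gamma_s(X):=\sum_{\ell\le\iota}\log\lambda_\ell+(s-\iota)\log\delta,\qquad \delta:=\frac1{s-\iota}\sum_{\ell>\iota}\lambda_\ell,$$
where $\iota$ is the unique integer in $\{0,\dots,s-1\}$ for which $\lambda_\iota>\delta\ge\lambda_{\iota+1}$ (Nikolov 2015). We have
$$z(C,s)\ \le\ z_{\rm Fact}(C,s)\ \le\ z_{\rm DDFact}(C,s).$$
*Which of the two steps is responsible for the gap?*

Earlier analyses compare only the two ends of this chain. Nikolov (2015) bounded their difference by $\log(s^s/s!)=s-O(\log s)$. Li and Xie (2024) sharpened this to $\log\binom ns+s\log(s/n)$. Both results come with rounding algorithms. Li (2025) obtained an instance-dependent improvement through the augmented factorization bound, and Shen and Kılınç-Karzan (2026) derived a gap estimate for the linx bound by comparing it with the factorization bounds. When $C$ is diagonal or $s=1$, all three values in the chain coincide. When $\operatorname{rank}(C)=s$, the last two coincide. Beyond such cases, we know of no study of $z_{\rm Fact}$ itself.

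In Section 2, we show that the first step is often free. In particular:

- We prove that $z_{\rm Fact}=z$ for every walk-summable $C$. Any fractional point can be rounded without loss, by repeatedly moving all of the weight of one index to another (Theorem 2.4).
- We find the least number $\eta_s$ such that Fact is exact whenever the correlation matrix has least eigenvalue at least $\eta_s$. We have $\eta_s<1/e$ and $\eta_s\to1/e$ (Theorem 2.7).
- We deduce that Fact is exact for all Gaussian graphical models on a given graph if and only if the graph is a forest (Corollary 2.8).

In Section 3, we turn to the second step:

- We prove constructively that $z_{\rm DDFact}-z_{\rm Fact}\le0.688\,s$ for every $C$ (Theorem 3.1).
- For walk-summable $C$, this yields a deterministic $2^s$-approximation of the optimal determinant (Corollary 3.2). The factor is exponentially smaller than that of Li and Xie when $n/s$ exceeds a constant greater than 2.
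- On the same class, we show that the duality gap can approach $s\log(3/2)$, and that some exponential approximation factor is unavoidable unless P = NP (Theorems 3.4 and 3.5).

Section 4 lists some open questions.

**Notation.** We write $\operatorname{ldet}$ for $\log\det$, and we number eigenvalues in non-increasing order. The vector of ones is $\mathbf e$, the standard unit vectors are $\mathbf e_j$, and $e$ is Euler's number. For a symmetric $K$ with positive diagonal, the *comparison matrix* $\langle K\rangle$ has diagonal entries $K_{jj}$ and off-diagonal entries $-|K_{ij}|$. We use the convention $0^0=1$.

## 2. Exactness

### 2.1. Fact

Let $\Delta:=\{x\ge0:\mathbf e^\top x=s\}$. As Chen, Fampa and Lee (2023) observe, $F(x)$ has the same nonzero eigenvalues as
$$M(x):=\operatorname{Diag}(x)^{1/2}\,C\operatorname{Diag}(x)^{1/2}.$$
So $\Phi$ is continuous in $(C,x)$ and homogeneous of degree $s$ in $x$. It depends only on the principal submatrix of $C$ indexed by the support of $x$.

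We use the following setup throughout this section. Let $C\succ0$, and let $x\in\Delta$ have support of size $m\ge s$. Discard the indices outside the support, so that $M:=M(x)$ is positive definite of order $m$, and put $K:=M^{-1}$. Let $\lambda_1\ge\dots\ge\lambda_m$ be the eigenvalues of $M$. Let the columns of $U\in\mathbb R^{m\times s}$ be orthonormal eigenvectors for $\lambda_1,\dots,\lambda_s$, and define
$$\Lambda:=\operatorname{Diag}(\lambda_1,\dots,\lambda_s),\quad u_j:=U^\top\mathbf e_j,\quad P:=UU^\top,\quad p:=\operatorname{diag}(P),\quad q:=\mathbf e-p.$$
Then $\Phi(x)=\det\Lambda$. The vector $p$, padded with zeros, is feasible for Fact.

**Lemma 2.1.** *Let $y\in\mathbb R^m_+$, and let $D$ be the diagonal matrix with entries $y_j/x_j$. For every $W\in\mathbb R^{m\times s}$ of rank $s$,*
$$\Phi(y)\ \ge\ \frac{\det(W^\top DW)}{\det(W^\top KW)}.$$

*Proof.* The matrix $M(y)=D^{1/2}MD^{1/2}$ has the same eigenvalues as $A:=M^{1/2}DM^{1/2}$. With $Y:=M^{-1/2}W$, the right-hand side equals $\det(Y^\top AY)/\det(Y^\top Y)$. This is the determinant of the compression of $A$ to an $s$-dimensional subspace. By Cauchy interlacing, it is at most $\prod_{\ell\le s}\lambda_\ell(A)$. ∎

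The update $x\mapsto p$ in the next lemma is the analogue of the multiplicative update for D-optimal design (Silvey, Titterington and Torsney 1978).

**Lemma 2.2.** *We have $\Phi(p)\ge\Phi(x)$, and the inequality is strict unless $p=x$. Consequently, for every $C\succeq0$,*
$$z_{\rm Fact}(C,s)=\max\{\log\Phi(x):x\in\Delta\}.$$

*Proof.* For $|S|=s$, let $w_S$ be the squared determinant of the rows of $U$ indexed by $S$. The Cauchy–Binet formula gives $\sum_Sw_S=1$ and $\sum_{S\not\ni j}w_S=\det(I-u_ju_j^\top)=1-p_j$. Lemma 2.1 with $W:=U$, followed by the weighted AM–GM inequality, yields
$$\frac{\Phi(p)}{\Phi(x)}\ \ge\ \sum_Sw_S\prod_{j\in S}\frac{p_j}{x_j}\ \ge\ \prod_j\Big(\frac{p_j}{x_j}\Big)^{p_j}.$$
Because $\mathbf e^\top p=\mathbf e^\top x$, Gibbs' inequality shows that the last product is at least 1, with equality only for $p=x$. The second assertion follows for $C\succ0$, and then for $C\succeq0$ by continuity. ∎

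### 2.2. Merging

Following Malioutov, Johnson and Willsky (2006), we call $C\succ0$ *walk-summable* if $\langle C^{-1}\rangle\succ0$. This holds in each of the following standard situations.

- The off-diagonal entries of $C^{-1}$ are nonpositive. These are the attractive, or MTP$_2$, Gaussian models (Karlin and Rinott 1983). They include Gaussian free fields on graphs.
- $C^{-1}$ is strictly diagonally dominant, as in the usual proper conditional autoregressions of spatial statistics.
- The graph of $C^{-1}$ is a forest. In this case, sign changes of rows and the corresponding columns turn $C^{-1}$ into $\langle C^{-1}\rangle$.

The next fact is classical, and we include its short proof.

**Lemma 2.3.** *If $C$ is walk-summable, then so is every principal submatrix of $C$, and so is $DCD$ for every positive diagonal $D$.*

*Proof.* The claim about scaling is immediate. Let $Q:=C^{-1}$. After deleting an index $k$ from $C$, the inverse becomes the Schur complement $Q'$, with entries $Q'_{ij}=Q_{ij}-Q_{ik}Q_{kj}/Q_{kk}$. Let $H\succ0$ be the corresponding Schur complement in $\langle Q\rangle$. The triangle inequality gives $\langle Q'\rangle\ge H$ entrywise. So for $y\ne0$,
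$$y^\top\langle Q'\rangle y\ \ge\ |y|^\top\langle Q'\rangle|y|\ \ge\ |y|^\top H|y|>0.\qquad∎$$

For distinct $i,j$ in the support of $x$, *merging $j$ into $i$* produces the point $x+x_j(\mathbf e_i-\mathbf e_j)$. Motzkin and Straus (1965) used this move for an objective that is linear along the chosen direction. Our objective can be strictly concave along such a direction, so we need a different reason for a good merge to exist.

**Theorem 2.4.** *Let $C$ be walk-summable. If $x\in\Delta$ has more than $s$ positive entries, then some merge does not decrease $\Phi$. Hence, from any $x\in\Delta$ with $\Phi(x)>0$, at most $n-s$ merges lead to a set $S$ of size $s$ with $\det C[S,S]\ge\Phi(x)$. In particular,*
$$z_{\rm Fact}(C,s)=z(C,s).$$

*Proof.* We use the setup of Section 2.1, with $m>s$. By Lemma 2.3, $\langle K\rangle\succ0$. Define
$$b_j:=-\frac1{K_{jj}}\sum_{i\ne j}K_{ij}P_{ij}.\tag1$$
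Because $KP=U\Lambda^{-1}U^\top$, we have
$$q_j+b_j\ =\ 1-\frac{u_j^\top\Lambda^{-1}u_j}{K_{jj}}\ =\ \frac{(K(I-P))_{jj}}{K_{jj}}.\tag2$$
Let $J:=\{j:q_j>0\}$. This set is nonempty, because $\mathbf e^\top q=m-s$. For $j\in J$, the quantity (2) is positive, because $K(I-P)\succeq\lambda_1^{-1}(I-P)$. For $j\notin J$, column $j$ of $I-P$ vanishes, so $P_{ij}=0$ for all $i\ne j$, and $b_j=0$.

Fix $j\in J$ and $i\ne j$. Let $y$ be the result of merging $j$ into $i$, and put $t:=x_j/x_i$. In Lemma 2.1 we then have $D=I-\mathbf e_j\mathbf e_j^\top+t\,\mathbf e_i\mathbf e_i^\top$. We choose
$$W:=U-\frac1{K_{jj}}\mathbf e_j\mathbf e_j^\top KU.$$
The matrices $W$ and $U$ differ only in row $j$, and $D_{jj}=0$. Therefore
$$\det(W^\top DW)=\det(I-u_ju_j^\top+t\,u_iu_i^\top)=q_j+t\,(q_jp_i+P_{ij}^2).$$
Using $KU=U\Lambda^{-1}$ and (2), we also get
$$\det(W^\top KW)=\det\Big(\Lambda^{-1}-\frac{\Lambda^{-1}u_ju_j^\top\Lambda^{-1}}{K_{jj}}\Big)=\frac{q_j+b_j}{\Phi(x)}>0.$$
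So $W$ has rank $s$, and Lemma 2.1 gives
$$\frac{\Phi(y)}{\Phi(x)}\ \ge\ \frac{q_j+t\,(q_jp_i+P_{ij}^2)}{q_j+b_j}.$$

Suppose that every merge strictly decreases $\Phi$. Then
$$b_j\ >\ \frac{x_j}{x_i}\,(q_jp_i+P_{ij}^2)\ \ge\ 0\qquad\text{for all } j\in J,\ i\ne j.\tag3$$
For distinct $i,j\in J$, multiply (3) by the same inequality with $i$ and $j$ exchanged. The ratios of weights cancel. Using $(p_i+q_i)(p_j+q_j)=1$, we obtain
$$b_ib_j\ >\ (q_jp_i+P_{ij}^2)(q_ip_j+P_{ij}^2)\ =\ P_{ij}^2+(p_ip_j-P_{ij}^2)(q_iq_j-P_{ij}^2).$$
The last two factors are principal minors of $P$ and of $I-P$, so they are nonnegative. Hence $\sqrt{b_ib_j}\ge|P_{ij}|$. This also holds when $i$ or $j$ is outside $J$, because both sides then vanish.

Let $v_j:=\sqrt{b_j}$. By (3), $v\ne0$. By (1),
$$v^\top\langle K\rangle v\ =\ \sum_jK_{jj}b_j-\sum_j\sum_{i\ne j}|K_{ij}|\sqrt{b_ib_j}\ \le\ \sum_j\Big(K_{jj}b_j+\sum_{i\ne j}K_{ij}P_{ij}\Big)=0.$$
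This contradicts $\langle K\rangle\succ0$, and so the first assertion holds.

Each merge stays in $\Delta$ and removes one index from the support. We therefore reach a point $x'$ with support $S$ of size $s$ and $\Phi(x')\ge\Phi(x)$. By the AM–GM inequality,
$$\Phi(x')=\det C[S,S]\prod_{j\in S}x'_j\ \le\ \det C[S,S].\qquad∎$$

**Remark 2.5.** Theorem 2.4 is also a sharp eigenvalue inequality. Let $L\succ0$ be the Laplacian of a weighted graph with Dirichlet boundary. Put positive masses $w_j$, of total mass $\bar w$, on the interior vertices. Let $\nu_1\le\nu_2\le\cdots$ be the eigenvalues of $Lv=\nu\operatorname{Diag}(w)v$. Then
$$\nu_1\cdots\nu_s\ \ge\ \frac{(s/\bar w)^s}{\max_{|S|=s}\det L^{-1}[S,S]},$$
and equality is approached by $s$ equal point masses. The minimization of a single eigenvalue over mass distributions was studied by Krein (1955) for strings, and by Naderi and Nicolussi (2025) for metric graphs.

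### 2.3. Deleting

Our second sufficient condition places no restriction on signs or sparsity. For $C$ with positive diagonal, let $\eta(C)$ be the least eigenvalue of the associated correlation matrix. Equivalently, $\eta(C)$ is the greatest $\eta$ with $C\succeq\eta\operatorname{Diag}(\operatorname{diag}C)$. It is unchanged by diagonal scaling, and it does not decrease on passing to a principal submatrix.

For $s\ge2$ and $0<r\le1$, define
$$\theta(r):=\frac1{1-(1-r/s)^s}-\frac1r,\qquad \theta_s:=\theta\Big(\frac s{s+1}\Big),\qquad \eta_s:=\frac{\theta_s}{1+\theta_s}.$$
We prove the following lemma in the Appendix.

**Lemma 2.6.** *The function $\theta$ is positive and increasing. The function $h(o):=1/\theta\big(o/(1+o)\big)$ is convex and decreasing on $(0,\infty)$.*

Explicitly,
$$\theta_s=\frac1{1-\left(\frac s{s+1}\right)^s}-\frac{s+1}s,$$
so $\eta_2=3/13$, $\eta_3=44/155$, and $\eta_s\to1/e$. Also $\theta_s<\theta(1)<1/(e-1)$, so $\eta_s<1/e$ for all $s$.

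**Theorem 2.7.** *Let $s\ge2$. If $\eta(C)\ge\eta_s$, then $z_{\rm Fact}(C,s)=z(C,s)$. For every $\eta\in[0,\eta_s)$, there is a correlation matrix of order $s+1$, with least eigenvalue $\eta$, for which $z_{\rm Fact}>z$.*

*Proof.* Suppose that $\eta(C)\ge\eta_s$, so that $C\succ0$. Among the maximizers of $\Phi$ on $\Delta$, take $x$ with support of least size $m$. If $m=s$, the AM–GM inequality gives $\log\Phi(x)\le z(C,s)$, as required. So assume that $m>s$. By Lemma 2.2, $x=p$.

Fix $j$ in the support. The point $(x-x_j\mathbf e_j)/(1-x_j/s)$ lies in $\Delta$ and has smaller support. By homogeneity and the choice of $x$,
$$\Phi(x-x_j\mathbf e_j)\ <\ (1-p_j/s)^s\,\Phi(x).\tag4$$

Next, we bound the left-hand side from below. With $\mu:=\lambda_m$, we have
$$M\ \succeq\ \mu I+U(\Lambda-\mu I)U^\top.\tag5$$
Delete row and column $j$ on both sides of (5). The $s$ greatest eigenvalues of the resulting right-hand side are the eigenvalues of the order-$s$ matrix
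$$\mu I+(\Lambda-\mu I)^{1/2}(I-u_ju_j^\top)(\Lambda-\mu I)^{1/2}.$$
Taking its determinant, and writing $\rho_\ell:=\lambda_\ell/\mu-1\ge0$, we get
$$\Phi(x-x_j\mathbf e_j)\ \ge\ (1-\alpha_j)\,\Phi(x),\qquad \alpha_j:=\sum_{\ell\le s}U_{j\ell}^2\frac{\rho_\ell}{1+\rho_\ell}.\tag6$$

Let $d_j:=M_{jj}/\mu-1$. By (5), $\sum_{\ell\le s}U_{j\ell}^2\rho_\ell\le d_j$. The function $\rho/(1+\rho)$ is concave and increasing, and $\sum_{\ell\le s}U_{j\ell}^2=p_j$. So Jensen's inequality gives $\alpha_j\le p_jd_j/(p_j+d_j)$. Together with (4) and (6), this yields
$$\frac{p_jd_j}{p_j+d_j}\ >\ 1-(1-p_j/s)^s,$$
which rearranges to
$$d_j\ >\ 1/\theta(p_j).\tag7$$

Now we average (7). Let $v$ be a unit eigenvector of $M$ for $\mu$, orthogonal to the columns of $U$. Then $v_j^2\le q_j$. For each $j$ with $v_j\neq0$, put $o_j:=p_j/q_j$. Summing over these $j$, we have $\sum v_j^2o_j\le\sum p_j\le s$. By (7), Lemma 2.6 and Jensen's inequality,
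$$\sum v_j^2d_j\ >\ \sum v_j^2\,h(o_j)\ \ge\ h(s)=1/\theta_s.$$
On the other hand, $\mu=v^\top Mv\ge\eta_s\sum v_j^2M_{jj}$. This says that $\sum v_j^2d_j\le1/\eta_s-1=1/\theta_s$, a contradiction. The first assertion is proved.

For the second assertion, put $c:=(1-\eta)/s$, and consider the correlation matrix of order $s+1$
$$R_\eta:=(1+c)I-c\,\mathbf e\mathbf e^\top.$$
Its eigenvalues are $1+c$, with multiplicity $s$, and $\eta$. Each of its order-$s$ principal minors equals $(1+c)^{s-1}(\eta+c)$. At $x=\frac s{s+1}\mathbf e$, we have $\Phi(x)=(\frac s{s+1})^s(1+c)^s$. This exceeds the minors exactly when
$$\Big(\frac s{s+1}\Big)^s>1-\frac{1-\eta}{1+c}.$$
Because $\frac{1+c}{1-\eta}=\frac\eta{1-\eta}+\frac{s+1}s$, the condition is $\frac\eta{1-\eta}<\theta_s$, that is, $\eta<\eta_s$. ∎

### 2.4. Limits of exactness

The matrices $R_\eta$ also mark the limits of Theorem 2.4. We say that $C\succ0$ is a *model on* a graph $G$ if $(C^{-1})_{ij}=0$ for all distinct nonadjacent vertices $i,j$.

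**Corollary 2.8.** *Fact is exact for every model on $G$ and every $s$ if and only if $G$ is a forest.*

*Proof.* For forests, we apply Theorem 2.4. Otherwise, suppose that $G$ has a cycle. Take $s:=2$, and start from the order-3 matrix $Q:=R_{1/5}^{-1}$. Note that $1/5<\eta_2$.

We can subdivide an edge $ij$ as follows. Append a zero row and column with a new index $k$, and add $ww^\top$, where $w:=\mathbf e_i-Q_{ij}\mathbf e_j+\mathbf e_k$. The new matrix is positive definite, its $(i,j)$ entry is zero, and its Schur complement after eliminating $k$ is $Q$.

Repeat this until the cycle has the required length, and append an identity block for the other vertices. The inverse is a model $C$ on $G$ having $R_{1/5}$ as a principal submatrix. Multiply all other rows and columns of $C$ by a sufficiently small positive number. We still have a model on $G$, and
$$z(C,2)=z(R_{1/5},2)<z_{\rm Fact}(R_{1/5},2)\le z_{\rm Fact}(C,2).\qquad∎$$

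**Remark 2.9.** Suppose that $C^{-1}$ is a sum of matrices $ww^\top$, where each $w$ has at most two nonzeros. This is *factor width* two in the sense of Boman et al. (2005). Then $\langle C^{-1}\rangle\succeq0$, so Fact is exact by Theorem 2.4 and continuity.

Three nonzeros are too many. On $s+1\ge4$ indices, sum $ww^\top$ over all 0/1 vectors $w$ with three ones. The sum has eigenvalue $3s(s-1)/2$ on $\mathbf e$, and $(s-1)(s-2)/2$ on $\mathbf e^\perp$. Its inverse is therefore a multiple of $R_\eta$ with $\eta=(1+c)\frac{s-2}{3s}<\frac13$. For large $s$ we have $\frac13<\eta_s$, so Fact is not exact.

## 3. The duality gap

### 3.1. From DDFact to Fact

Nikolov (2015) rounds a solution of DDFact to a 0/1 vector. To reach Fact, we may keep part of the fractional solution, and this costs less.

**Theorem 3.1.** *Let $C\succeq0$, and let $x\in\Delta$ have finite $\Gamma:=\Gamma_s(F(x))$. We can construct $y\in\Delta$ with $\log\Phi(y)\ge\Gamma-0.688\,s$. In particular,*
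$$z_{\rm DDFact}(C,s)-z_{\rm Fact}(C,s)\ \le\ 0.688\,s\ <\ s\log2.$$

*Proof.* Let $\lambda_\ell$ be the eigenvalues of $F(x)$, with $\iota$ and $\delta$ as in Section 1. Scaling $C$ shifts $\log\Phi$ and $\Gamma$ equally, so we may assume that $\delta=1$. Then $e^\Gamma=\prod_{\ell\le\iota}\lambda_\ell$. Put
$$\pi_\ell:=\min\{1,\lambda_\ell\},\qquad T_i:=\sum_{\ell>i}\pi_\ell.$$
We have $\sum_\ell\pi_\ell=s$. Moreover, $T_i=s-i$ for $i\le\iota$, and $T_i=\sum_{\ell>i}\lambda_\ell$ for $i\ge\iota$. We build two candidates for $y$.

*First candidate.* We use Nikolov's rounding. Draw $s$ indices independently, with probabilities $x_j/s$. The expected Gram determinant of the corresponding vectors $f_j$ is $(s!/s^s)\,\sigma_s(\lambda)$, where $\sigma_s$ is the elementary symmetric polynomial of degree $s$. The method of conditional expectations finds a 0/1 vector $y^1\in\Delta$ with $\Phi(y^1)$ at least this large (Nikolov 2015, Section 5).

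We have $\sigma_s(\lambda)\ge e^\Gamma\sigma_{s-\iota}(\pi_{\iota+1},\pi_{\iota+2},\dots)$. Summing over ordered tuples of distinct indices, one index at a time, shows that
$$(s-\iota)!\;\sigma_{s-\iota}(\pi_{\iota+1},\pi_{\iota+2},\dots)\ \ge\ \prod_{i=\iota}^{s-1}T_i.$$
Because $s!/(s-\iota)!=\prod_{i=0}^{\iota-1}T_i$, we conclude that
$$\Phi(y^1)\ \ge\ e^\Gamma\prod_{i=0}^{s-1}\frac{T_i}s.\tag8$$

*Second candidate.* Let $t$ be the number of indices $\ell\le s$ with $\lambda_\ell\ge1/5$, so that $t\ge\iota$. Let $A\preceq F(x)$ be the sum of the $t$ leading terms in a spectral decomposition of $F(x)$, and let $V_t$ be its range. We extend $V_t$ by the familiar greedy rule. For $i=t,\dots,s-1$, choose $j_i$ to maximize the distance from $f_j$ to $V_i$. Call this distance $r_i$, and put $V_{i+1}:=V_i+\mathbb Rf_{j_i}$. By Ky Fan's maximum principle,
$$s\,r_i^2\ \ge\ \sum_jx_j\operatorname{dist}(f_j,V_i)^2\ \ge\ \sum_{\ell>i}\lambda_\ell=T_i.$$
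Define $y^2:=\frac ts\,x+\sum_{i=t}^{s-1}\mathbf e_{j_i}\in\Delta$. Then $F(y^2)\succeq\frac tsA+\sum_if_{j_i}f_{j_i}^\top$. The right-hand side is a sum of $s$ rank-one terms. By Gram–Schmidt, the product of its $s$ greatest eigenvalues is $(t/s)^t\prod_{\ell\le t}\lambda_\ell\prod_ir_i^2$. Therefore
$$\Phi(y^2)\ \ge\ e^\Gamma\Big(\frac ts\Big)^t\prod_{\ell\le t}\pi_\ell\,\prod_{i=t}^{s-1}\frac{T_i}s.\tag9$$

*Comparison with a two-level spectrum.* Put $\tau:=t/s$. Because $1/5\le\pi_\ell\le1$ for $\ell\le t$, there is a $c\in[0,\tau]$ with
$$\sum_{\ell\le t}(1-\pi_\ell)=\tfrac45\,s\,(\tau-c).$$
Concavity of the logarithm on $[1/5,1]$ gives $\log\pi_\ell\ge-\frac54(1-\pi_\ell)\log5$ for $\ell\le t$. Hence
$$\sum_{\ell\le t}\log\pi_\ell\ \ge\ -s(\tau-c)\log5.\tag{10}$$

We have $1-\pi_\ell\le4/5$ for $\ell\le t$, and $1-\pi_\ell\ge4/5$ for $t<\ell\le s$. So for every $i\le s$, the nonnegative sum $\sum_{\ell\le i}(1-\pi_\ell)$ is at least $\frac45(i-cs)$. Because $T_i=s-i+\sum_{\ell\le i}(1-\pi_\ell)$, we get
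$$T_i/s\ge g(i/s),\qquad\text{where}\quad g(u):=1-u+\tfrac45\max\{0,u-c\}.$$
The function $g$ is decreasing, so for $0\le k\le s$,
$$\sum_{i=k}^{s-1}\log\frac{T_i}s\ \ge\ s\int_{k/s}^1\log g(u)\,du.\tag{11}$$
Let $a:=1-c$ and $\kappa:=1-4\log(5/4)=0.10742\ldots$. Direct integration gives
$$\int_0^c\log g=-c-a\log a,\qquad\int_c^1\log g=a\log a-\kappa a.\tag{12}$$

*Case $a\ge0.35$.* By (8), (11) and (12),
$$\frac{\Gamma-\log\Phi(y^1)}s\ \le\ 1-(1-\kappa)a\ <\ 0.688.$$

*Case $a<0.35$.* By (9), (10) and (11), we have $(\Gamma-\log\Phi(y^2))/s\le L(\tau)$, where
$$L(u):=-u\log u+(u-c)\log5-\int_u^1\log g.$$
For $c<u<1$, we have $g(u)<0.35$ and $u>0.65$. Thus
$$L'(u)=\log\frac{5g(u)}{e\,u}\ <\ \log\frac{1.75}{0.65\,e}\ <\ 0.$$
It follows that
$$L(\tau)\le L(c)=-(1-a)\log(1-a)-a\log a+\kappa a.$$
The last expression is increasing for $a\in[0,0.35]$, and at $a=0.35$ it is less than $0.686$.

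So the better of $y^1$ and $y^2$ has the required value. Lemma 2.2 gives $\log\Phi(y)\le z_{\rm Fact}(C,s)$, which proves the last assertion. ∎

### 3.2. Approximation

For running times, we count arithmetic operations and symmetric eigendecompositions.

**Corollary 3.2.** *If $C$ is walk-summable, or if $s\ge2$ and $\eta(C)\ge\eta_s$, then*
$$z_{\rm DDFact}(C,s)-z(C,s)\le0.688\,s.$$
*For walk-summable $C$, a deterministic polynomial-time algorithm finds a set $S$ of size $s$ with*
$$\det C[S,S]\ \ge\ 2^{-s}\exp z_{\rm DDFact}(C,s)\ \ge\ 2^{-s}\max_{|T|=s}\det C[T,T].$$

*Proof.* The first statement combines Theorem 3.1 with Theorems 2.4 and 2.7. For the second, solve the convex program DDFact to additive accuracy $0.005\,s$, for example by the ellipsoid method as in Nikolov (2015). Construct $y$ by Theorem 3.1, and round it by Theorem 2.4. Each merge can be found with at most $n^2$ evaluations of $\Phi$. The total loss is at most $0.693\,s<s\log2$. ∎

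**Remark 3.3.** The gap estimate passes to every bound that dominates DDFact, such as the augmented bound of Li (2025), or an optimal mixing that includes DDFact. Also, $\det C[S,S]=\det C\cdot\det C^{-1}[N\setminus S,N\setminus S]$. So if $\langle C\rangle\succ0$, then applying the algorithm to $C^{-1}$ gives the factor $2^{n-s}$.

### 3.3. Lower bounds

The duality gap is of order $s$ in the worst case, even for attractive models.

**Theorem 3.4.** *Let $s$ be a multiple of 3, and let $\epsilon>0$. There is a $C\succ0$, whose inverse has nonpositive off-diagonal entries, with*
$$z_{\rm DDFact}(C,s)-z_{\rm Fact}(C,s)\ge s\log(3/2)-\epsilon.$$

*Proof.* Write $s=3k$. Let $C$ have $2k$ diagonal blocks, each equal to $I_m+\omega\,\mathbf e\mathbf e^\top$, where $m,\omega\ge2$. Each block has inverse $I_m-\frac\omega{1+m\omega}\mathbf e\mathbf e^\top$, so Theorem 2.4 applies.

Choosing $r$ indices from a block contributes $\log(1+r\omega)$, which is concave in $r$. A balanced choice is therefore optimal, and
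$$z_{\rm Fact}(C,s)=z(C,s)=k\log\big((1+\omega)(1+2\omega)\big).$$
At $x=\frac3{2m}\mathbf e$, the matrix $M(x)$ has $2k$ eigenvalues equal to $\frac32(\omega+\frac1m)$, and $2k(m-1)$ eigenvalues equal to $\frac3{2m}$. So $\iota=2k$, $\delta=3(m-1)/m$, and
$$z_{\rm DDFact}(C,s)\ \ge\ 2k\log\Big(\frac32\Big(\omega+\frac1m\Big)\Big)+k\log\frac{3(m-1)}m.$$
As $m,\omega\to\infty$, the difference between the two right-hand sides tends to $k\log(27/8)=s\log(3/2)$. ∎

Finally, exactness lets us transfer hardness from MESP to Fact. We use a gap version of the stable-set reduction of Ko, Lee and Queyranne (1995).

**Theorem 3.5.** *There is a $\beta>0$ such that it is NP-hard to distinguish $z_{\rm Fact}(C,s)=0$ from $z_{\rm Fact}(C,s)\le-\beta s$, even for walk-summable correlation matrices. The same holds for $z(C,s)$.*

*Proof.* By Berman and Karpinski (1999), there is a $\gamma>0$ for which the following problem is NP-hard. Given an integer $s$ and a graph of maximum degree 3, distinguish stability number at least $s$ from stability number at most $(1-\gamma)s$.

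Let $A$ be the adjacency matrix, and put $C:=I+A/7\succ0$. By the Neumann series, each absolute row sum of $C^{-1}-I$ is at most $\sum_{i\ge1}(3/7)^i=3/4$. So $C$ is walk-summable, and $z_{\rm Fact}=z$.

If there is a stable set of size $s$, then $z=0$ by Hadamard's inequality. In the other case, consider any $S$ of size $s$, and a maximal matching in the subgraph that it induces. The unmatched vertices form a stable set, so the matching has at least $\gamma s/2$ edges. Fischer's inequality gives
$$\operatorname{ldet}C[S,S]\ \le\ \frac{\gamma s}2\log\frac{48}{49}\ \le\ -\frac{\gamma s}{98}.\qquad∎$$

## 4. Discussion

We separated the two losses incurred in deriving the factorization bound. For walk-summable covariance matrices, and for those with $\eta(C)\ge\eta_s$, Fact is an exact continuous formulation of MESP. On these classes, the whole gap of the factorization bound is a duality gap. For every covariance matrix, that duality gap is below $s\log2$. Passing through Fact thus gives a better approximation algorithm for walk-summable instances, even though Fact is itself NP-hard.

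We have not determined the best constant in Corollary 3.2. For walk-summable matrices, the worst-case value of $(z_{\rm DDFact}-z)/s$ lies between $\log(3/2)=0.405\ldots$ and $0.688$, and we ask whether the lower value is the truth. Our proofs use only the cardinality constraint, and it would be useful to know which side constraints are compatible with merging. Lastly, merging can be run as a heuristic on any instance, starting from a DDFact solution that a branch-and-bound code has already computed. We have not tested it computationally.

## Appendix. Proof of Lemma 2.6

Define $\xi>0$ by $e^{-2\xi}=1-r/s$. Using $1/(1-e^{-2u})=(1+\coth u)/2$, we get
$$\theta(r)=\frac{s-1+B(\xi)}{2s},\qquad B(\xi):=s\coth(s\xi)-\coth\xi.$$
Up to scaling, $B$ is a Brillouin function, and we verify its well-known shape. We have $B(0^+)=0$. Because $\sinh(s\xi)>s\sinh\xi$,
$$B'(\xi)=\frac1{\sinh^2\xi}-\frac{s^2}{\sinh^2(s\xi)}>0.$$
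So $\theta$ is positive and increasing.

Next, $B''(\xi)=2\xi^{-3}\big(\psi(s\xi)-\psi(\xi)\big)$, where $\psi(u):=u^3\cosh u/\sinh^3u$. We compute
$$(\log\psi)'(u)=\frac{3\sinh2u-2u\,(2+\cosh2u)}{u\sinh2u}.$$
Comparing power series shows that $3\sinh w<w(2+\cosh w)$ for $w>0$. Hence $\psi$ is decreasing, and $B$ is concave.

Finally, with $r=o/(1+o)$,
$$2\,\frac{d\xi}{do}=\frac1{(1+o)\big(s+(s-1)o\big)},$$
which is positive and decreasing. So $\xi$ is concave and increasing in $o$. It follows that $\theta(o/(1+o))$ is positive, concave and increasing. Its reciprocal $h$ is therefore convex and decreasing. ∎
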